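# Interpolation in ReLU neural ODEs with frozen weights: a two-point criterion and the trade-off between depth and width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU neural ODEs of width $p$ in $\mathbb R^d$, $d\ge2$, whose nonzero weights are frozen before the data are seen. The only controls are the piecewise constant biases and the time horizon. We prove that such a network interpolates every finite dataset with distinct inputs and distinct targets if and only if it interpolates every such dataset of two points. In that case $N$ points need at most $Nd/p+C$ switches, with $C$ depending only on the weights, unless all neurons strictly expand volume or all strictly contract it. Almost all targets require at least $Nd/(p+1)-1$ switches.

We then identify networks with this property. For independent Gaussian weights there is a sharp transition at $p=2d$ as $d\to\infty$. A fully connected network without self-coupling, subject to two necessary spanning conditions, fails exactly when it is cooperative, competitive or symmetrizable. Finally, an interpolating network that has both an expanding and a contracting neuron reproduces, on compact sets, every fully trained width-one flow with a constant factor more layers.

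*Keywords:* Neural ODEs, Depth, Width, Bias control, Simultaneous controllability, Lie semigroups

## 1. Introduction

The continuous-time counterpart of a residual network with $p$ neurons per layer is the neural ODE

$$\dot{\mathbf x}=\sum_{i=1}^p\mathbf w_i(t)\,\sigma(\mathbf a_i(t)\cdot\mathbf x+b_i(t)),\qquad \mathbf x\in\mathbb R^d,\quad \sigma(z)=\max\{z,0\}.\tag{1.1}$$

If the parameters are piecewise constant with $L$ switches, then $L+1$ is the depth. Ruiz-Balet and Zuazua [19] showed that (1.1) steers any $N$ distinct points to any $N$ distinct targets when $d\ge 2$. Álvarez-López, Hadj Slimane and Zuazua [1] achieved this with $L=2\lceil N/p\rceil-1$, using at least $(4d+2)N$ parameters. The accompanying talk [2] asks for interpolation with minimal complexity. It also proposes the sparser model

$$\dot{\mathbf x}=\sum_{i=1}^p\mathbf w_i\,\sigma(\mathbf a_i\cdot\mathbf x+b_i(t)),\tag{1.2}$$

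in which only the biases switch. We take the weights in (1.2) as given, independently of the data and of $N$. We ask which weights allow interpolation, and at what depth. Three lines of work come close to this question.

**Constant weights fitted to the data.** Semi-autonomous neural ODEs [16] are the case of (1.2) with biases affine in time. They interpolate with $p=2N$ neurons [3]. Exact interpolation is also possible with constant biases [17]. In both results the weights and the width depend on the dataset.

**Fixed vector fields.** Five suitable fields, multiplied by controls of either sign, interpolate every dataset [8]. A designed family of $2d^2$ bias-free ReLU generators does so for configurations without zero or collinear vectors [18, Theorem G.3]. General criteria are known for affine-invariant families [7]. For approximation, they are known for one nonlinearity supplemented by all affine fields [5, 10].

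**Bias learning.** Random networks with trained biases are universal approximators when their width is allowed to grow [24]. Controllability of a single trajectory of a recurrent network through its inputs is classical [22].

In (1.2) no neuron can be rotated or run backwards, and no affine control is supplied. Interpolation can therefore fail. If $\mathbf a_i=\mathbf w_i$ for all $i$, for instance, distances between trajectories never decrease. We show that every obstruction is already visible on two points. When there is none, one bias per coordinate of the targets is enough, up to an additive constant and under a mild sign condition. To our knowledge, this is the first characterization of the weights for which (1.2) interpolates.

### 1.1. Roadmap

Section 2 states the results, for finite datasets in Section 2.1 and for densities in Section 2.2. Section 3 contains conclusions and open questions. All proofs are in Section 4.

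### 1.2. Notation

- Throughout, $d\ge2$ and all $\mathbf w_i,\mathbf a_i\in\mathbb R^d$ are nonzero. We write $x^{(k)}$ for the $k$-th coordinate of $\mathbf x$.
- A *control* is a time $T\ge0$ together with a piecewise constant $\mathbf b:[0,T]\to\mathbb R^p$. A control with $L$ switches has $L+1$ *pieces*. Its flow map is $\Phi_T$.
- We set $R_i=\mathbf w_i\mathbf a_i^\top$ and $M_{ij}=\mathbf a_i\cdot\mathbf w_j$. Thus $M_{ii}$ is the divergence of neuron $i$ where it is active.
- The network is *one-signed* if all $M_{ii}>0$ or all $M_{ii}<0$. It is *mixed* if $M_{ii}>0>M_{jj}$ for some $i,j$.
- A *word of length $m$* is a product $e^{t_mR_{i_m}}\cdots e^{t_1R_{i_1}}$ with all $t_l\ge0$. The words form a semigroup $S$.
- The letter $C$ and the phrase "bounded length" refer to constants depending only on the weights.

## 2. Main results

### 2.1. Simultaneous control

A *dataset* is a family $\{(\mathbf x_n,\mathbf y_n)\}_{n=1}^N\subset\mathbb R^d\times\mathbb R^d$ with pairwise distinct inputs and pairwise distinct targets.

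**Problem-Definition.** Given the weights and a dataset, find a control of (1.2) such that $\Phi_T(\mathbf x_n)=\mathbf y_n$ for all $n$. The network is *universal* if this is possible for every $N$ and every dataset.

The answer involves two conditions, neither of which mentions $N$.

**Assumption 1.** Every vector of $\mathbb R^d$ is a nonnegative combination of $\mathbf w_1,\dots,\mathbf w_p$.

**Assumption 2.** The switched linear system $\dot{\mathbf z}=R_{i(t)}\mathbf z$ is controllable on $\mathbb R^d\setminus\{0\}$. That is, $S\mathbf z=\mathbb R^d\setminus\{0\}$ for every $\mathbf z\ne0$.

**Theorem 1.** *The following are equivalent.*

*(a) Every dataset with $N=2$ can be interpolated with arbitrarily small error.*

*(b) Assumptions 1 and 2 hold.*

*(c) The network is universal.*

*Remark 1.* The horizon has to depend on the data, because the Lipschitz constant of $\Phi_T$ is at most $\exp(T\sum_i|\mathbf w_i||\mathbf a_i|)$. Any prescribed positive horizon is recovered by multiplying all the $\mathbf w_i$ by one data-dependent positive number.

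The next result gives the relation between depth and width.

**Theorem 2.** *(i) Let the network be universal and not one-signed. Then every dataset of size $N$ is interpolated by a control with*

$$L\le\frac{Nd}{p}+C\tag{2.1}$$

*switches, whose pieces have at most $C$ distinct lengths. For a one-signed universal network, the same holds with the targets replaced by $\lambda\mathbf y_n$, for some $\lambda>0$ depending on the dataset.*

*(ii) For any weights, any inputs and almost all targets, every interpolating control satisfies*

$$L+1\ge \frac{Nd}{p+1}.$$

*If its pieces have at most $q$ distinct lengths, it also satisfies $L+1\ge(Nd-q)/p$.*

The leading term in (2.1) does not depend on the weights, so every neuron contributes fully, whatever its size or orientation.

The algorithm adjusts one coordinate at a time by a shear, as in [1, 19]. Since the neurons cannot be aligned with the axes, we flatten the data until all of them act, to leading order, as shears in one direction. Each piece then inserts $p$ kinks, with prescribed strengths and free positions. A half-turn of the data reverses the signs of the strengths. Alternating the two signs produces a zigzag with one kink per data point. A fixed-point argument removes the remaining error.

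*Remark 2.* The control in (i) contains $Nd+O(1)$ real parameters, counting all biases and all distinct durations. This matches the $Nd$ scalar constraints up to an additive constant.

*Remark 3.* If the constant weights may depend on the data, the proof of (ii) gives $(L+1)(p+1)+2dp\ge Nd$. Generic data with $N\ge d$ also require $p\ge d$, because the displacements lie in the span of the $\mathbf w_i$. Hence the count $2\lceil N/p\rceil-1$, proved in [1] for (1.1) and also stated in [2] for (1.2), cannot hold for (1.2) when $d\ge3$, $p$ is fixed and $N$ is large.

We now turn to conditions that can be read directly from the weights. Call $i\ne j$ a *rotating pair* if

$$M_{ij}M_{ji}<M_{ii}M_{jj},\qquad\text{and either}\quad M_{ii}M_{jj}<0\quad\text{or}\quad M_{ii}=M_{jj}=0.$$

**Proposition 3.** *Suppose that Assumption 1 holds, the $\mathbf a_i$ span $\mathbb R^d$, and the directed graph of the nonzero entries of $M$ is strongly connected. If there is a rotating pair, the network is universal.*

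**Corollary 4.** *The least width of a universal network is $d+1$. Moreover, let all weight vectors be independent, with a common even density for the $\mathbf w_i$ and a common even density for the $\mathbf a_i$. Put $P_{p,d}=2^{1-p}\sum_{k=d}^{p-1}\binom{p-1}{k}$. Then*

$$P_{p,d}-(7/8)^{\lfloor p/2\rfloor}\le\mathbb P(\text{universal and mixed})\le\mathbb P(\text{universal})\le P_{p,d}.$$

*In particular, for fixed $\delta>0$ and $d\to\infty$, both probabilities tend to $1$ if $p\ge(2+\delta)d$, and to $0$ if $p\le(2-\delta)d$.*

Below the threshold, a typical network cannot steer even one point to an arbitrary target. Above it, a single random draw satisfies (2.1) for all datasets of all sizes.

For fully connected networks without self-coupling, the obstructions can be listed completely.

**Theorem 5.** *Suppose that $M_{ii}=0$ for all $i$ and $M_{ij}\ne0$ for all $i\ne j$. The network is universal if and only if Assumption 1 holds, the $\mathbf a_i$ span $\mathbb R^d$, and $M$ is none of the following:*

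1. *cooperative: $\epsilon_i\epsilon_jM_{ij}>0$ for all $i\ne j$, for some signs $\epsilon_i=\pm1$;*
2. *competitive: $\epsilon_i\epsilon_jM_{ij}<0$ for all $i\neq j$, for some signs $\epsilon_i=\pm1$;*
3. *symmetrizable: $\delta_iM_{ij}=\delta_jM_{ji}$ for all $i,j$, for some $\delta_i>0$.*

Monotonicity and symmetry are the classical structures that constrain the dynamics of neural networks [12, 13]. In this class of networks, once the spanning conditions hold, they are the only obstacles to interpolation.

### 2.2. Transport control

The *narrow model* is (1.1) with $p=1$ and with all of $\mathbf w,\mathbf a,b$ piecewise constant controls.

**Theorem 6.** *Let the network be universal and mixed. For every compact $K\subset\mathbb R^d$, every flow map of the narrow model with $L$ switches coincides on $K$ with a flow map of (1.2) with at most $C(L+1)$ switches.*

By [20], the narrow model transports any probability density arbitrarily close in $L^1$ to any other. Taking for $K$ the support of the initial density gives the following.

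**Corollary 7.** *Let the network be universal and mixed. For all compactly supported probability densities $\rho_0,\rho_*$ and every $\varepsilon>0$, some control of (1.2) satisfies $\|(\Phi_T)_\#\rho_0-\rho_*\|_{L^1}<\varepsilon$.*

## 3. Discussion

### 3.1. Conclusions

With frozen weights, width has two roles. It first has to provide two-point controllability. This takes $d+1$ well-chosen neurons, or about $2d$ random ones. After that, outside the one-signed case, width is exchanged for depth: the optimal product $Lp$ lies between $\frac{p}{p+1}Nd$ and $Nd$, up to additive constants. Training the weights can reduce the depth, but it cannot improve the leading term $Nd$ in the number of parameters needed for generic targets.

### 3.2. Open questions

1. *Durations.* Can the lengths of the pieces be used to lower $Nd/p$ to $Nd/(p+1)$?
2. *Cost.* The constant $C$ is not explicit, and the construction uses large biases. Is $C$ polynomial in $d$ for Gaussian weights with $p=3d$?
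3. *Sparse networks.* What replaces Theorem 5 when some connections are absent?
4. *Other activations.* Our proofs use the homogeneity of the ReLU and the possibility of switching neurons off. For which other activations do two points decide?

## 4. Proofs

### 4.1. Basic dynamics

We use three elementary facts.

1. Any set of neurons can be switched off during a piece. Trajectories of the reduced system that start in a compact set stay bounded, so sufficiently negative biases keep the other neurons inactive along them.

2. Neuron $i$ acting alone preserves the sign of $\mathbf a_i\cdot\mathbf x+b_i$. Its flow is
$$\mathbf x\mapsto\mathbf x+\varphi_i(t)\,\mathbf w_i\,\sigma(\mathbf a_i\cdot\mathbf x+b_i),\qquad\varphi_i(t)=\int_0^te^{sM_{ii}}\,ds.\tag{4.1}$$
On a given compact set and for large $b_i$, this map is affine with linear part $I+\varphi_i(t)R_i=e^{tR_i}$.

3. If $\Phi$ is a flow map, so are $\Phi(\cdot-\mathbf v)+\mathbf v$ and $\lambda\Phi(\cdot/\lambda)$, for $\mathbf v\in\mathbb R^d$ and $\lambda>0$. The durations are unchanged, and the biases become $b_i-\mathbf a_i\cdot\mathbf v$ and $\lambda b_i$, respectively.

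Let $\mathcal F_m$ be the set of maps of $\mathbb R^d$ that agree on each compact set with some flow map of (1.2) having at most $m$ pieces. By the third fact, for $\lambda,\lambda'>0$,

$$\lambda\Psi\in\mathcal F_m,\quad\lambda'\Psi'\in\mathcal F_{m'}\quad\Longrightarrow\quad\lambda\lambda'\,\Psi'\circ\Psi\in\mathcal F_{m+m'}.\tag{4.2}$$

### 4.2. The linear system

We rely on the following known results.

**(A)** (Cartan; see [11].) An irreducible complex Lie subalgebra of $\mathfrak{gl}(d,\mathbb C)$ that contains a matrix of rank one is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}$ or $\mathfrak{sp}\oplus\mathbb CI$.

**(B)** (Accessibility; see [14].) If $X_1,\dots,X_p$ generate the Lie algebra of a connected Lie group, the semigroup generated by the $e^{tX_i}$, $t\ge0$, has nonempty interior in that group.

**(C)** (San Martin and Tonelli [21].) Consider a connected noncompact simple Lie group with finite center, and a subsemigroup with nonempty interior. If the subsemigroup is transitive on a flag manifold of the group other than a point, it is the whole group.

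We apply (C) to $SL(d,\mathbb R)$ and to the symplectic group of $\mathbb R^d$. The projective space of $\mathbb R^d$ is a flag manifold of both.

**Lemma 8.** *(i) Suppose that the $R_i$ have no common nontrivial invariant subspace. Then they generate the Lie algebra $\mathfrak g$ of a group $G$ which is $GL^+(d,\mathbb R)$, $SL(d,\mathbb R)$, or $Sp(\omega)$ for a symplectic form $\omega$.*

*(ii) If $S\mathbf z$ is dense in $\mathbb R^d$ for every $\mathbf z\neq0$, then the hypothesis of (i) and Assumption 2 hold.*

*Proof.* (i) A real matrix commuting with all the $R_i$ has $\mathbf w_1$ as an eigenvector. The corresponding eigenspace is invariant, so the matrix is scalar. Hence the complexification $\mathfrak g_{\mathbb C}$ is irreducible, and (A) applies.

For $d=2$ the list reduces to $\mathfrak{gl}$ and $\mathfrak{sl}$. Let $d\ge4$ and suppose $R_i=cI+X$ with $X\in\mathfrak{sp}$. The eigenvalue $-c$ of $X$ has multiplicity at least $d-1$, and the spectrum of $X$ is symmetric about $0$. So $c=0$, which excludes $\mathfrak{sp}\oplus\mathbb CI$.

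If $\mathfrak g_{\mathbb C}=\mathfrak{sp}$, the real or the imaginary part of the invariant form is a nonzero invariant skew form $\omega$ on $\mathbb R^d$. Its kernel is invariant, so $\omega$ is nondegenerate. In each case, comparing dimensions identifies $\mathfrak g$.

(ii) Density excludes invariant subspaces, so (i) applies. The group $G$ is transitive on $\mathbb R^d\setminus\{0\}$. By (B), $(\operatorname{int}S)^{-1}\mathbf z'$ is therefore a nonempty open set for each $\mathbf z'\ne0$. It meets $S\mathbf z$, so $\mathbf z'\in S\mathbf z$. ∎

Whenever Lemma 8(i) applies, set $G_0=G\cap SL(d,\mathbb R)$, and define $\pi:G\to G_0$ by $\pi(g)=(\det g)^{-1/d}g$. A linear change of variables preserves the form of (1.2) and the matrix $M$. We may thus take $\omega$ standard, pairing the coordinates $(1,2),(3,4),\dots$

In all cases $G_0$ is connected and transitive on nonzero vectors. It contains the copy of $SL(2,\mathbb R)$ acting on the first two coordinates, and in particular

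$$D_s=\operatorname{diag}(s,1/s,1,\dots,1),\qquad s\ne0.$$

For each $k$, it also contains a signed permutation sending $\mathbf e_2$ to $\pm\mathbf e_k$.

**Lemma 9.** *Under Assumption 2, for every $g\in G_0$ there is $c(g)>0$ such that $c(g)g$ is a word of bounded length. If the network is not one-signed, $c(g)$ can be taken constant. If it is mixed, every element of $GL^+(d,\mathbb R)$ is a word of bounded length.*

*Proof.* The semigroup $\pi(S)$ has interior in $G_0$ and is transitive on projective space. By (C), $\pi(S)=G_0$.

Let $S_m$ be the compact set of words whose length and times are at most $m$. By Baire's theorem, some $\pi(S_m)$ has interior. Finitely many translates of this interior cover the compact group $K_0=G_0\cap SO(d)$. Hence $K_0\subset\pi(S_{m_0})$ for some $m_0$. By the Cartan decomposition, each $g\in G_0$ equals $kDk'$ with $k,k'\in K_0$ and $D\in G_0$ positive diagonal. It remains to produce $D$, and any one neuron can be used for this.

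Suppose first that $M_{ii}=0$. The singular values of $e^{tR_i}$ are $s,1/s,1,\dots,1$, where $s$ runs through $[1,\infty)$ as $t$ runs through $[0,\infty)$. Thus $D_s\in K_0e^{tR_i}K_0$. Every $D$ is a product of fewer than $d$ conjugates of such matrices $D_s$ by elements of $K_0$. This gives a word $c(g)g$ of bounded length. Since $\det e^{tR_i}=1$, the number $c(g)$ stays in a fixed compact subset of $(0,\infty)$.

Suppose next that $M_{jj}\ne0$. Then $G_0=SL(d,\mathbb R)$, and $R_j$ is diagonalizable. Fixed conjugations in $G_0$ place its nonzero eigenvalue in any diagonal position. The conjugating matrices and their inverses are positive multiples of fixed words. So, for a constant $c_j>0$, all the matrices

$$c_j\operatorname{diag}(e^{t_1M_{jj}},\dots,e^{t_dM_{jj}}),\qquad t_1,\dots,t_d\ge0,\tag{4.3}$$

are words of bounded length. Every $D$ is a positive multiple of one of them. This proves the first assertion.

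If the network is mixed, multiplying two scalar matrices of the form (4.3) gives every positive multiple of $I$. This proves the last assertion, and allows $c(g)=1$. If all $M_{ii}$ vanish, then $c(g)=1$ automatically. In the remaining case that is not one-signed, $M_{ii}=0\ne M_{jj}$ for some $i,j$. Use neuron $i$ to keep $c(g)$ in a compact set. Then multiply by $c_je^{tM_{jj}}I$ to bring it to a common value. ∎

### 4.3. Simultaneous control

Assumptions 1 and 2 are in force in the next three lemmas.

**Lemma 10.** *There are $c_0>0$ and $m_1$ such that, for every word $g$ of length $m$ and every $\mathbf v\in\mathbb R^d$, the map $\mathbf x\mapsto c_0g\mathbf x+\mathbf v$ belongs to $\mathcal F_{m+m_1}$.*

*Proof.* Since $\pi(S)$ is a group, for each $i$ there is a word $h_i$ such that $e^{R_i}h_i$ is a positive multiple of $I$. Then

$$(e^{R_p}h_p)\cdots(e^{R_1}h_1)=c_0I$$

is a fixed word, of some length $m_1$. Given a compact set $K$, use (4.1) to run the word $g$ and then this word. On $K$ the result is $c_0g\mathbf x+\mathbf v_0$ for some $\mathbf v_0$.

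Now raise the bias in the displayed piece $e^{R_i}$ by $r_i\ge0$. This translates the output of that piece by $\varphi_i(1)r_i\mathbf w_i$. Conjugate all later pieces by the same translation, so that it reaches the final output unchanged. Doing so for $i=1,\dots,p$ yields

$$c_0g\mathbf x+\mathbf v_0+\sum_i\varphi_i(1)r_i\mathbf w_i\qquad\text{on }K.$$

Since $\varphi_i(1)>0$, Assumption 1 makes the constant term arbitrary. ∎

Call an affine map *admissible* if its linear part is in $G_0$. By Lemmas 9 and 10,

$$\text{every admissible }F\text{ satisfies }\lambda F\in\mathcal F_C\text{ for some }\lambda>0.\tag{4.4}$$

If the network is not one-signed, $\lambda$ can be taken independent of $F$.

**Lemma 11.** *Let $\mathcal K$ be a compact subset of $\{s_1<\dots<s_N\}\times\mathbb R^N$. There are maps $\Psi_\varepsilon(\boldsymbol\xi;s,c)$, jointly continuous in $\varepsilon\in[0,1]$, $\boldsymbol\xi\in\mathbb R^d$ and $(s,c)\in\mathcal K$, with the following properties.*

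*(i) $\Psi_0(\boldsymbol\xi;s,c)=\boldsymbol\xi+f(\xi^{(1)})\mathbf e_2$, where $f(s_n)=c_n$ for all $n$.*

*(ii) For $\varepsilon>0$, $\Psi_\varepsilon(\cdot;s,c)$ is a composition of three admissible affine maps and $2\lceil N/(2p)\rceil$ pieces of equal length, possibly with some neurons switched off.*

*Proof. Step 1: flattening.* Choose $h\in G_0$ such that all the numbers

$$\alpha_i=\mathbf a_i\cdot h\mathbf e_1,\qquad\beta_i=(h^{-1}\mathbf w_i)^{(2)}$$

are nonzero. This is possible because each is a nonzero analytic function of $h$ on the connected group $G_0$. Put $\nu_i=\beta_i|\alpha_i|$.

Write $\mathbf x=H\boldsymbol\xi$ with $H=hD_{1/\varepsilon}$. Consider a piece of length $\Lambda\varepsilon^2$ with biases $b_i=-\alpha_iu_i/\varepsilon$. In the rescaled time $t/\varepsilon^2\in[0,\Lambda]$, the equation is

$$\dot{\boldsymbol\xi}=\sum_i(\varepsilon H^{-1}\mathbf w_i)\,\sigma(\mathbf a_i\cdot\varepsilon H\boldsymbol\xi-\alpha_iu_i).$$

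The matrices

$$\varepsilon H=h\operatorname{diag}(1,\varepsilon^2,\varepsilon,\dots,\varepsilon),\qquad\varepsilon H^{-1}=\operatorname{diag}(\varepsilon^2,1,\varepsilon,\dots,\varepsilon)\,h^{-1}$$

extend continuously to $\varepsilon=0$. So does the flow, jointly in $\boldsymbol\xi$ and the $u_i$. At $\varepsilon=0$ it is the shear

$$\boldsymbol\xi\mapsto\boldsymbol\xi+\Lambda\sum_i\beta_i\,\sigma\big(\alpha_i(\xi^{(1)}-u_i)\big)\,\mathbf e_2 .$$

The function $\beta_i\sigma(\alpha_i(z-u))$ differs from $\nu_i\sigma(z-u)$ by a linear function of $z-u$. Up to an affine term, neuron $i$ therefore contributes a kink of strength $\Lambda\nu_i$ at any chosen position.

Replacing $h$ by $hD_{-1}$ changes the signs of $\alpha_i$ and $\beta_i$, and hence of $\nu_i$. Run $\ell=\lceil N/(2p)\rceil$ pieces in the first frame and $\ell$ pieces in the second. Finish with an affine shear $\xi^{(2)}\mapsto\xi^{(2)}+\kappa\xi^{(1)}+\kappa'$. After merging consecutive affine maps, this composition has the form in (ii).

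At $\varepsilon=0$ the profiles of the shears add. We can thus obtain any profile

$$f(z)=\text{affine function}+\Lambda\sum_n\gamma_n\,\sigma(z-u_n),\tag{4.5}$$

where each neuron $i$ supplies at most $\ell$ coefficients $\gamma_n=|\nu_i|$ and at most $\ell$ coefficients $\gamma_n=-|\nu_i|$.

*Step 2: the zigzag.* Let $\gamma_1,\dots,\gamma_{N-1}$ be the first terms of the periodic sequence

$$|\nu_1|,\,-|\nu_1|,\,|\nu_2|,\,-|\nu_2|,\,\dots,\,|\nu_p|,\,-|\nu_p|,\,|\nu_1|,\,\dots$$

They are available in (4.5), since $N-1\le2p\ell$. Set $\mu_1=-\frac12\min_i|\nu_i|$ and $\mu_{n+1}=\mu_n+\gamma_n$. These slopes are nonzero and alternate in sign. Consider the lines

$$f_n(z)=c_n+\Lambda\mu_n(z-s_n).$$

The lines $f_n$ and $f_{n+1}$ meet at

$$u_n=\frac{\mu_ns_n-\mu_{n+1}s_{n+1}+(c_{n+1}-c_n)/\Lambda}{\mu_n-\mu_{n+1}}.$$

As $\Lambda\to\infty$, this tends to a strict convex combination of $s_n$ and $s_{n+1}$, uniformly on $\mathcal K$. Fix $\Lambda$ so large that $s_n<u_n<s_{n+1}$ throughout $\mathcal K$. Then

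$$f=f_1+\Lambda\sum_{n<N}\gamma_n\,\sigma(\cdot-u_n)$$

agrees with $f_n$ near $s_n$, so $f(s_n)=c_n$. It has the form (4.5). The positions $u_n$ and the required coefficients $\kappa,\kappa'$ depend continuously on $(s,c)$. ∎

**Lemma 12.** *For every dataset there are $\lambda>0$ and a control with $\Phi_T(\mathbf x_n)=\lambda\mathbf y_n$ for all $n$. The control has at most $Nd/p+C$ pieces, of at most $C$ distinct lengths. If the network is not one-signed, $\lambda$ depends only on the weights.*

*Proof.* By analyticity, there is $g\in G_0$ such that every coordinate separates the points $\boldsymbol\xi_n=g\mathbf x_n$ and also separates the points $\boldsymbol\eta_n=g\mathbf y_n$. Let $B\subset\mathbb R^{Nd}$ be a closed ball centered at $\eta=(\boldsymbol\eta_n)_n$. Take it so small that the strict order of the points along each coordinate is constant on $B$.

Let $\zeta=(\boldsymbol\zeta_n)_n\in B$. For $k=1,\dots,d$ in turn, we change the $k$-th coordinates from $\xi_n^{(k)}$ to $\zeta_n^{(k)}$. To do so, apply Lemma 11 with $\varepsilon=0$, conjugated by a signed permutation in $G_0$ that sends $\mathbf e_2$ to $\pm\mathbf e_k$. The coordinate that drives this shear holds either its initial or its final values. In both cases the values are distinct, and their order does not depend on $\zeta$. After relabeling the points, the parameters $(s,c)$ are thus continuous in $\zeta$ and range over a compact set allowed in Lemma 11.

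Replace each of these $d$ shears $\Psi_0$ by $\Psi_\varepsilon$, keeping its parameters. Let $E_\varepsilon(\zeta)\in\mathbb R^{Nd}$ be the resulting image of $(\boldsymbol\xi_n)_n$. The map $E$ is continuous on $[0,1]\times B$, and $E_0(\zeta)=\zeta$. For small $\varepsilon>0$, the continuous map

$$\zeta\mapsto\eta+\zeta-E_\varepsilon(\zeta)$$

therefore sends $B$ into itself. Brouwer's theorem gives $\zeta$ with $E_\varepsilon(\zeta)=\eta$.

Conjugating by $g$, we obtain a map that sends each $\mathbf x_n$ to $\mathbf y_n$. It consists of $3d$ admissible affine maps and of $2d\lceil N/(2p)\rceil\le Nd/p+2d$ pieces, which have at most $d$ distinct lengths. Here $g^{\pm1}$ and the permutations have been absorbed into the adjacent affine maps. Now apply (4.4) and (4.2). The final factor $\lambda$ is the product of the $3d$ factors from (4.4), so it is constant if the network is not one-signed. ∎

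**Proof of Theorem 1.** Clearly (c) implies (a).

Assume (a). Every displacement $\Phi_T(\mathbf x)-\mathbf x$ lies in the closed cone of nonnegative combinations of the $\mathbf w_i$. This gives Assumption 1. Since $\sigma$ is nondecreasing and $1$-Lipschitz, the difference of two trajectories solves

$$\dot{\mathbf z}=\sum_i\theta_i(t)R_i\mathbf z,\qquad\theta_i(t)\in[0,1]\ \text{ measurable}.$$

Approximate the $\theta_i$ in $L^1$ by nonnegative step functions and use the Lie product formula. This shows that $\mathbf z(T)\in\overline{S\mathbf z(0)}$. By (a), every orbit $S\mathbf z$ with $\mathbf z\ne0$ is dense. Lemma 8(ii) gives Assumption 2.

Assume (b). By Lemma 12, some flow sends each $\mathbf x_n$ to $\lambda n\mathbf e_1$, and another sends each $n\mathbf e_1$ to $\lambda'\mathbf y_n$. After conjugation by a dilation, the second one sends $n\mathbf e_1/\lambda'$ to $\mathbf y_n$. By Assumption 2, some word $g$ satisfies $c_0g(\lambda\mathbf e_1)=\mathbf e_1/\lambda'$. Lemma 10 then provides a flow sending $\lambda n\mathbf e_1$ to $n\mathbf e_1/\lambda'$ for all $n\le N$. Concatenating the three controls proves (c). ∎

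**Proof of Theorem 2.** (i) By Theorem 1, Lemma 12 applies. This covers the one-signed case. Otherwise $\lambda$ is known in advance, and we apply the lemma to the targets $\mathbf y_n/\lambda$.

(ii) A control with $L$ switches is described by $p(L+1)$ biases and $L+1$ durations. By Grönwall's inequality, $(\Phi_T(\mathbf x_n))_n\in\mathbb R^{Nd}$ is a locally Lipschitz function of these parameters. Its range is a null set if $(p+1)(L+1)<Nd$. If there are at most $q$ distinct lengths, there are finitely many ways of assigning them to the pieces, and each leaves at most $p(L+1)+q$ parameters. A countable union of null sets is null, so both bounds follow. ∎

### 4.4. Criteria on the weights

The next proof uses the enlargement technique of Jurdjevic and Kupka [15]. The idea that a copy of $SL(2)$ inside a semigroup can force controllability appears in [9].

**Proof of Proposition 3.** Let $U\ne0$ be invariant under all the $R_l$. Some $\mathbf a_l$ does not vanish on $U$, so $\mathbf w_l\in U$. By strong connectivity, $U$ contains all the outer weights, so $U=\mathbb R^d$. Thus Lemma 8(i) applies. Let

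$$\mathcal W=\{X\in\mathfrak g:\ e^{tX}\in\overline S\text{ for all }t\ge0\},\qquad\mathfrak h=\mathcal W\cap(-\mathcal W),$$

with the closure taken in $G$. By the Lie product formula, $\mathcal W$ is a closed convex cone. It contains every $R_l$. It is invariant under conjugation by the closed group $\overline S\cap\overline S{}^{-1}$, whose Lie algebra is $\mathfrak h$.

*Step 1: a copy of $\mathfrak{sl}(2)$.* Let $i,j$ be a rotating pair. Its $2\times2$ principal minor in $M$ is positive. Hence $\mathbb R^d=P\oplus Q$, with $P=\operatorname{span}(\mathbf w_i,\mathbf w_j)$ and $Q=\mathbf a_i^\perp\cap\mathbf a_j^\perp$. Let $\mathfrak s$ be the algebra of traceless maps of $P$, extended by zero on $Q$.

Choose $\alpha,\beta>0$ with $\alpha M_{ii}+\beta M_{jj}=0$. Then $X=\alpha R_i+\beta R_j$ lies in $\mathcal W\cap\mathfrak s$ and has positive determinant on $P$. So $e^{tX}$ is a rotation for some Euclidean structure on $P$. By periodicity, $X\in\mathfrak h$.

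Let $k=e^{t_0X}$ be a quarter turn. Then

$$\alpha(kR_ik^{-1}-R_i)=\alpha kR_ik^{-1}+\beta R_j-X\in\mathcal W.$$

On $P$, this map is $-2\alpha$ times the symmetric traceless part of $R_i$. It is nonzero because $R_i|_P$ has rank one. Its conjugates by rotations and their nonnegative multiples give all symmetric traceless maps of $P$. Hence $\mathfrak s\subset\mathfrak h$.

*Step 2: propagation.* Decompose $Z\in\mathcal W$ along $P\oplus Q$ as $Z=Z_{\mathfrak s}+Z_0+Z_1$. Here $Z_{\mathfrak s}\in\mathfrak s$, the map $Z_0$ is block diagonal and scalar on $P$, and $Z_1$ is block off-diagonal. By Step 1, $Z_0+Z_1\in\mathcal W$. Conjugating by $\operatorname{diag}(s,1/s)\oplus I_Q$ gives

$$Z_0+sZ_++s^{-1}Z_-\in\mathcal W\qquad\text{for all }s\ne0,$$

where $Z_++Z_-=Z_1$. Rescale, and let $s\to\pm\infty$ and $s\to0^\pm$. This yields $Z_\pm\in\mathfrak h$. Therefore $Z_1\in\mathfrak h$ and $Z_0\in\mathcal W$.

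Let $\mathfrak e$ be the space of block off-diagonal elements of $\mathfrak h$. We have shown that it contains the off-diagonal part of every element of $\operatorname{span}\mathcal W$. For $Y\in\mathfrak e$, differentiating $e^{tY}Z_0e^{-tY}\in\mathcal W$ gives $[Y,Z_0]\in\operatorname{span}\mathcal W$. This bracket is off-diagonal, so it lies in $\mathfrak e$.

Let $\mathfrak i\subset\mathfrak h$ be the Lie algebra generated by $\mathfrak s$ and $\mathfrak e$. Since $Z_0$ commutes with $\mathfrak s$ and normalizes $\mathfrak e$, it normalizes $\mathfrak i$. Since $Z-Z_0\in\mathfrak i$, so does $Z$. Taking $Z=R_1,\dots,R_p$ shows that $\mathfrak i$ is an ideal of $\mathfrak g$. It contains $\mathfrak s$, so it contains the simple Lie algebra of $G_0$.

Thus $G_0\subset\overline S$, and all nonzero orbits of $S$ are dense. Lemma 8(ii) and Theorem 1 finish the proof. ∎

**Proof of Corollary 4.** Assumption 1 forces $p\ge d+1$. For $p=d+1$, let the $\mathbf w_i$ be the vertices of a simplex centered at $0$. Choose $\mathbf a_1,\mathbf a_2$ with $(M_{11},M_{12},M_{21},M_{22})=(1,2,-2,-1)$, and the other $\mathbf a_i$ arbitrarily. After a small generic perturbation of all the $\mathbf a_i$, Proposition 3 applies.

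For random weights, Wendel's theorem [23] says that the $\mathbf w_i$ lie in a common half-space through $0$ with probability $1-P_{p,d}$. So Assumption 1 has probability $P_{p,d}$, which gives the upper bound.

For the lower bound we may assume $p>d$. Almost surely, the $\mathbf a_i$ span and no entry of $M$ vanishes. Put $U=M_{11}M_{22}$ and $V=M_{12}M_{21}$. Almost surely $U\neq V$. Given $\mathbf w_1,\mathbf w_2$, the variable

$$UV=(M_{11}M_{12})(M_{21}M_{22})$$

is a product of two independent, identically distributed nonzero variables. Hence $\mathbb P(UV>0)\ge1/2$. Exchanging $\mathbf a_1$ and $\mathbf a_2$ exchanges $U$ and $V$. Negating $\mathbf a_1$ negates both. It follows that $\mathbb P(V<U<0)\ge1/8$.

On this event the pair $1,2$ is rotating and the network is mixed. Disjoint pairs are independent, so $\lfloor p/2\rfloor$ of them all fail with probability at most $(7/8)^{\lfloor p/2\rfloor}$. Proposition 3 gives the lower bound. The limits follow from the law of large numbers for the binomial distribution. ∎

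For Theorem 5 we need two more known results.

**(D)** ([6, Theorem 10], based on [21].) A connected proper subsemigroup of $SL(d,\mathbb R)$ with nonempty interior preserves, for some $1\le k\le d-1$, a closed convex cone in $\bigwedge^k\mathbb R^d$ other than $\{0\}$ and the whole space.

**(E)** (Perron–Frobenius for cones [4].) If a linear map preserves a closed pointed convex cone with nonempty interior, its spectral radius is an eigenvalue.

**Proof of Theorem 5.** *Necessity.* Assumption 1 is necessary by Theorem 1, and it implies $p\ge3$. The $\mathbf a_i$ must span, because $S$ fixes every vector orthogonal to all of them. We check that each of the three structures contradicts Assumption 2.

In the cooperative case, the maps $e^{tR_j}=I+tR_j$, $t\ge0$, preserve the cone

$$\{\mathbf z:\ \epsilon_i\,\mathbf a_i\cdot\mathbf z\ge0\text{ for all }i\}.$$

This cone contains $\epsilon_1\mathbf w_1$ but not its negative. In the competitive case the same argument applies to $S^{-1}$, which is transitive whenever $S$ is.

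In the symmetrizable case, define

$$\mathcal B\Big(\sum_iu_i\mathbf w_i,\sum_ju'_j\mathbf w_j\Big)=\sum_{i,j}u_i\,\delta_iM_{ij}\,u_j'.$$

The right side is symmetric in $u,u'$ and vanishes when $\sum_ju_j'\mathbf w_j=0$. So $\mathcal B$ is a well-defined nonzero symmetric form on $\mathbb R^d$, with $\mathcal B(\mathbf w_i,\mathbf z)=\delta_i\,\mathbf a_i\cdot\mathbf z$. Along $\dot{\mathbf z}=R_i\mathbf z$ we have

$$\tfrac{d}{dt}\mathcal B(\mathbf z,\mathbf z)=2\delta_i(\mathbf a_i\cdot\mathbf z)^2\ge0.$$

This excludes transitivity.

*Sufficiency.* Assume the two spanning conditions, and suppose that the network is not universal. By Proposition 3, $M_{ij}M_{ji}>0$ for all $i\ne j$. As in the proof of that proposition, Lemma 8(i) applies.

If all the $R_i$ belonged to some $\mathfrak{sp}(\omega)$, we would have $\mathbf a_i\cdot\mathbf z=\kappa_i\,\omega(\mathbf w_i,\mathbf z)$ for real numbers $\kappa_i$. Then

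$$M_{ij}M_{ji}=-\kappa_i\kappa_j\,\omega(\mathbf w_i,\mathbf w_j)^2.$$

So $\kappa_i\kappa_j<0$ for all $i\ne j$, which is impossible for $p\ge3$. Since the $R_i$ are traceless, it follows that $G=SL(d,\mathbb R)$ with $d\ge3$.

The semigroup $S$ is connected, has interior, and is proper by Theorem 1. Take $k$ and a cone from (D). The span of the cone and the largest subspace contained in it are invariant under $S$, hence under $G$. As $\bigwedge^k\mathbb R^d$ is irreducible, the cone is pointed and has interior. By (E),

$$\text{for every }g\in S,\text{ the spectral radius of }\textstyle\bigwedge^kg\text{ is an eigenvalue.}\tag{4.6}$$

Fix distinct indices $i,j,l$. The products

$$c_+=M_{ij}M_{jl}M_{li},\qquad c_-=M_{ji}M_{lj}M_{il}$$

have a common sign $\chi$. The principal minor of $M$ on these indices is $c_++c_-\ne0$. Hence $P=\operatorname{span}(\mathbf w_i,\mathbf w_j,\mathbf w_l)$ is three-dimensional and complementary to $\mathbf a_i^\perp\cap\mathbf a_j^\perp\cap\mathbf a_l^\perp$. The word

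$$g_t=(I+tR_i)(I+tR_j)(I+tR_l)$$

is the identity on this complement. On $P$ it has determinant $1$ and trace $c_+t^3+O(t^2)$, and its inverse has trace $-c_-t^3+O(t^2)$. Its characteristic polynomial on $P$, divided by $t^3$, thus tends to $-c_+z^2-c_-z$. As $t\to\infty$, its eigenvalues on $P$ are eventually real and satisfy

$$\lambda_1\sim c_+t^3,\qquad\lambda_2\to-\frac{c_-}{c_+},\qquad\lambda_3\sim-\frac1{c_-t^3}.$$

The other $d-3$ eigenvalues of $g_t$ equal $1$. We apply (4.6) for large $t$.

- If $k=1$, the dominant eigenvalue is $\lambda_1$. So $\chi>0$ for every triple. The signs $\epsilon_1=1$ and $\epsilon_j=\operatorname{sign}M_{1j}$, $j>1$, show that $M$ is cooperative.

- If $k=d-1$, the dominant eigenvalue is $1/\lambda_3$. So $\chi<0$ for every triple. Then $-M$ is cooperative, and $M$ is competitive.

- Let $2\le k\le d-2$. If $c_-/c_+<1$, every dominant eigenvalue of $\bigwedge^kg_t$ equals $\lambda_1$, so $\chi>0$. If $c_-/c_+>1$, every dominant eigenvalue equals $\lambda_1\lambda_2$, so $\chi<0$. Reversing the triple inverts $c_-/c_+$ and preserves $\chi$. Hence $c_+=c_-$ for every triple. The numbers $\delta_1=1$ and $\delta_j=M_{1j}/M_{j1}>0$, $j>1$, then symmetrize $M$. ∎

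### 4.5. Transport control

**Proof of Theorem 6.** By Theorem 1 and Lemmas 9 and 10, every orientation-preserving affine map lies in $\mathcal F_C$. By (4.1), each piece of the narrow model has the form

$$F_{\mathbf w}(\mathbf x)=\mathbf x+\mathbf w\,\sigma(\mathbf a\cdot\mathbf x+b),\qquad\mathbf a\cdot\mathbf w>-1.$$

It suffices to show that $F_{\mathbf w}\in\mathcal F_C$, for a larger $C$. If $\mathbf a=0$, the map is a translation, so assume $\mathbf a\ne0$.

Suppose that $\mathbf a\cdot\mathbf w\ne0$. Since the network is mixed, there are $i$ and $t>0$ with $e^{tM_{ii}}=1+\mathbf a\cdot\mathbf w$. Put $\tilde{\mathbf w}=\varphi_i(t)\mathbf w_i$, so that $\mathbf a_i\cdot\tilde{\mathbf w}=\mathbf a\cdot\mathbf w$. As $d\ge2$, there is $g\in GL^+(d,\mathbb R)$ with $g\tilde{\mathbf w}=\mathbf w$ and $g(\mathbf a_i^\perp)=\mathbf a^\perp$. Then $\mathbf a\cdot g\mathbf x=\mathbf a_i\cdot\mathbf x$ for all $\mathbf x$. Hence $F_{\mathbf w}$ is the conjugate by $g$ of the flow (4.1) with $b_i=b$.

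Suppose finally that $\mathbf a\cdot\mathbf w=0$. Choose $\mathbf w'$ with $\mathbf a\cdot\mathbf w'=1$, and set $\mathbf w''=(\mathbf w-\mathbf w')/2$. Then $\mathbf a\cdot\mathbf w''=-1/2$ and $F_{\mathbf w}=F_{\mathbf w''}\circ F_{\mathbf w'}$. The previous case applies to both factors. ∎
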